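# An elementary proof of synchronization for sampled-data unicycle robots with random initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the leaderless synchronization theorem of Liu, Wang, Wang, Dong and Hu for $n$ unicycle robots that average their speeds and orientations over a proximity network. The initial states are independent and uniformly distributed, and the neighborhood radius satisfies $(\log n/n)^{1/6}\ll r_n\ll 1$. The theorem gives synchronization almost surely for large $n$ when the product of the maximum initial speed $v_n$ and the dwell time $\tau_n$ is at most a small constant times $r_n^5/\log n$. We give a short proof in which a sum-of-squares identity and the Cauchy–Schwarz inequality replace the spectral and matrix perturbation estimates. The only estimates quoted are the Chernoff and Hoeffding bounds. Under the same assumptions on the initial states and the radius, the proof relaxes the condition on the speed and dwell time to $v_n\tau_n=O(r_n^5)$.

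*Key words:* synchronization, unicycle, sampled-data control, proximity network, energy method

## 1 Introduction

Nearest-neighbor averaging is a basic way to make a group of robots agree on a speed and an orientation. Agreement is reached when the neighbor graphs stay connected (Jadbabaie, Lin, & Morse, 2003). In a proximity network, however, the graphs depend on the motion that they control. Their connectivity therefore has to be deduced from the initial states and the model parameters.

Tang and Guo (2007) and Liu and Guo (2009) did this for discrete-time Vicsek models with random initial states. Chen, Liu, and Guo (2012) studied the smallest admissible radius in that framework, and Chen and Liu (2019) treated symmetric distance-dependent weights by spectral methods. For sampled-data unicycles, the main theorem of Liu, Wang, Wang, Dong, and Hu (2017; Theorem 6 of the arXiv version) gives synchronization almost surely for large $n$, from independent uniform initial states, provided that

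$$
\Big(\frac{\log n}{n}\Big)^{1/6}\ll r_n\ll 1,\qquad v_n\tau_n\le \frac{c\,c'\,r_n^5}{\log n}, \tag{1}
$$

where $0<c\le 1/(144\cdot320)$ and $0<c'\le 1/144$. Their proof takes martingale estimates and a spectral gap bound for random geometric graphs from Liu and Guo (2009). From Tang and Guo (2007) it takes degree asymptotics, a perturbation bound for averaging matrices, and a contraction lemma for products of such matrices.

A more elementary method is available when the degrees do not vary. Olshevsky and Tsitsiklis (2013) bound the convergence time through the decrease of a degree-weighted sum of squares. They use an identity of Touri and Nedić (2011) and a Cauchy–Schwarz argument that goes back to Landau and Odlyzko (1981). They also show that convergence can be exponentially slow when the degrees vary, so changes of degree cannot be ignored for moving robots.

This paper makes three contributions. (i) We apply that energy method to cells of robots rather than to single robots, and bound the largest disagreement directly by the energy lost in one step. (ii) We handle varying degrees by counting: for states in $[0,1]$, each new ordered pair of neighbors adds at most one unit of energy. These two steps replace all of the spectral and matrix analysis. (iii) We obtain the theorem of Liu et al. (2017) with the second condition in (1) relaxed to $v_n\tau_n=O(r_n^5)$.

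Four ideas are retained from Liu et al. (2017) and the work on which they build: dividing the square into cells, counting pairs in a thin annulus, noting that the first averages are concentrated, and arguing by induction on the distances. All that we need of them is proved below.

Section 2 describes the model and proves the theorem, and Section 3 concludes. Appendix A contains the estimates for the initial states.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $|S|$ is the cardinality of a set $S$. For $z\in\mathbb R^n$, put $\delta(z)=\max_i z_i-\min_i z_i$. For positive sequences, $a_n\ll b_n$ and $a_n=o(b_n)$ mean $a_n/b_n\to0$, while $a_n=O(b_n)$ means that $a_n/b_n$ is bounded.

## 2 Leaderless Synchronization

### 2.1 Problem Formulation

Robot $i\in V=\{1,\dots,n\}$ has position $X_i(t)\in\mathbb R^2$, orientation $\theta_i(t)\in\mathbb R$ and speed $v_i(t)$. The parameters $r_n$, $v_n$ and $\tau_n$ are positive, and the sampling instants are $t_k=k\tau_n$. Write $\Delta_{ij}(t)=\|X_i(t)-X_j(t)\|$. The edges, neighbors and degrees at time $t_k$ are

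$$
E_k=\{(i,j):\Delta_{ij}(t_k)<r_n\},\quad \mathcal N_i(t_k)=\{j:(i,j)\in E_k\},\quad d_i(t_k)=|\mathcal N_i(t_k)|.
$$

Pairs are always ordered. The set $E_k$ is symmetric and contains every pair $(i,i)$.

For $t\in[t_k,t_{k+1})$, the closed-loop system of Liu et al. (2017) is

$$
\begin{aligned}
\dot X_i(t)&=v_i(t)\big(\cos\theta_i(t),\ \sin\theta_i(t)\big),\\
\dot z_i(t)&=\frac{1}{\tau_n d_i(t_k)}\sum_{j\in\mathcal N_i(t_k)}\big(z_j(t_k)-z_i(t_k)\big),\qquad z\in\{\theta,v\}.
\end{aligned}\tag{2}
$$

The system *synchronizes* if, as $t\to\infty$, all orientations converge to one limit and all speeds converge to one limit.

Each $z_i$ is affine between sampling instants, and

$$
z_i(t_{k+1})=\frac1{d_i(t_k)}\sum_{j\in\mathcal N_i(t_k)}z_j(t_k). \tag{3}
$$

Later values are thus convex combinations of earlier ones, so

$$
\min_j z_j(t_k)\le z_i(t)\le\max_j z_j(t_k)\qquad\text{for all } t\ge t_k. \tag{4}
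$$

**Assumption 1.** The variables $X_i(0)$, $\theta_i(0)$ and $v_i(0)$, $i\in V$, are mutually independent. They are uniform on $[0,1]^2$, $[-\pi,\pi)$ and $[0,v_n]$, respectively.

**Remark 1.** "Almost surely for large $n$" means that, with probability one, only finitely many values of $n$ are exceptional. We bound the probability of failure by $n^{-2}$ for large $n$. The Borel–Cantelli lemma then gives the almost sure statement, however the systems of different sizes are coupled.

From now on, write $r=r_n$ and assume $r\le1$. Cut $[0,1]^2$ into $m^2$ equal squares, where $m=\lceil 3/r\rceil\le 4/r$. A *cell* is the set of robots that start in one square, so cells do not change with time. Two cells are *adjacent* if their squares share a side. Robots in equal or adjacent cells satisfy

$$
\Delta_{ij}(0)\le\sqrt5/m<3r/4. \tag{5}
$$

We say that an edge set *contains the grid* if it includes $Q\times Q'$ whenever the cells $Q$ and $Q'$ are equal or adjacent.

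We will show that no distance changes by more than $\rho=2^{-24}r^4$. Only the pairs in

$$
\mathcal R=\{(i,j):|\Delta_{ij}(0)-r|\le\rho\}
$$

can then gain or lose an edge. Randomness enters only through the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let Assumption 1 hold and let $(\log n/n)^{1/5}\ll r\le1$. For large $n$, the following hold together with probability at least $1-n^{-2}$.*

*(a) Every cell has at least $s=nr^2/32$ robots.*

*(b) At most $M=32n^2r^2$ pairs satisfy $\Delta_{ij}(0)\le2r$, and $|\mathcal R|\le B=32n^2r\rho$.*

*(c) $\delta(v(t_1))+v_n\delta(\theta(t_1))\le120\,v_n\sqrt{\log n/(nr^2)}$.*

### 2.2 Main Results

We begin with two deterministic lemmas. The first shows that an averaging step which leaves a large disagreement must remove a large amount of the energy $\sum_i d_iz_i^2$.

**Lemma 2.** *Suppose that every cell has at least $s>0$ robots. Let $E$ be a symmetric edge set that contains the grid, with neighbor sets $\mathcal N_i$ and degrees $d_i$. For $z\in\mathbb R^n$, put $w_i=d_i^{-1}\sum_{j\in\mathcal N_i}z_j$. Then*

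$$
\frac{s^2}{16m}\,\delta(w)^2\le\sum_{i}d_i\,(z_i^2-w_i^2).
$$

**Proof.** Expanding the squares and using the symmetry of $E$ gives

$$
D:=\sum_{(i,j)\in E}(w_i-z_j)^2=\sum_i d_i\,(z_i^2-w_i^2).
$$

Let $\bar w_Q$ and $\bar z_Q$ denote the means over a cell $Q$. By Jensen's inequality,

$$
s^2(\bar w_Q-\bar z_{Q'})^2\le\sum_{(i,j)\in Q\times Q'}(w_i-z_j)^2. \tag{6}
$$

Any two cells are joined by a chain $Q_0,\dots,Q_L$ of distinct, successively adjacent cells with $L\le2m$. The sequence

$$
\bar w_{Q_0},\ \bar z_{Q_0},\ \bar w_{Q_1},\ \bar z_{Q_1},\ \dots,\ \bar w_{Q_L}
$$

has at most $4m$ increments. They correspond to the blocks $Q_l\times Q_l$ and $Q_{l+1}\times Q_l$, $0\le l<L$, which are disjoint subsets of $E$. By (6), the squares of the increments sum to at most $D/s^2$. The Cauchy–Schwarz inequality gives

$$
|\bar w_{Q_0}-\bar w_{Q_L}|\le 2\sqrt{mD}/s. \tag{7}
$$

To pass from cells to robots, set $g_j=\bar w_Q$ for $j\in Q$. Jensen's inequality gives $s(g_j-z_j)^2\le\sum_{i\in Q}(w_i-z_j)^2$, and hence $\sum_j(g_j-z_j)^2\le D/s$. Since $d_i\ge s$,

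$$
\Big(w_i-\frac1{d_i}\sum_{j\in\mathcal N_i}g_j\Big)^2\le\frac1{d_i}\sum_{j\in\mathcal N_i}(z_j-g_j)^2\le\frac D{s^2}.
$$

Every $w_i$ thus lies within $\sqrt D/s$ of the interval $[\min_j g_j,\max_j g_j]$, whose length is bounded by (7). Therefore $\delta(w)\le(2\sqrt m+2)\sqrt D/s\le4\sqrt{mD}/s$. $\square$

The second lemma adds up these losses over time. The energy available is limited by the edges present at the start and those created later.

**Lemma 3.** *Suppose that every cell has at least $s>0$ robots, and that $E_a,\dots,E_{a+T-1}$ contain the grid, where $T\ge1$. Suppose also that $|E_a|\le M$ and that $|E_k\setminus E_{k-1}|\le B$ for $a<k<a+T$, where $B\ge0$. Then every solution of (3) satisfies*

$$
\delta(z(t_{a+T}))^2\le\frac{16m}{s^2}\Big(\frac MT+B\Big)\,\delta(z(t_a))^2.
$$

**Proof.** Shift time so that $a=0$. The claim is trivial if $z(t_0)$ is constant. Otherwise, keep the graphs fixed and rescale $z$ affinely so that $z(t_0)$ has minimum $0$ and maximum $1$. By (3), all later values lie in $[0,1]$, and $\delta(z(t_k))$ is nonincreasing. Lemma 2 and summation by parts give

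$$
\begin{aligned}
\frac{s^2T}{16m}\,\delta(z(t_T))^2
&\le\sum_{k=0}^{T-1}\sum_i d_i(t_k)\big(z_i(t_k)^2-z_i(t_{k+1})^2\big)\\
&\le\sum_i d_i(t_0)+\sum_{k=1}^{T-1}\sum_i\big(d_i(t_k)-d_i(t_{k-1})\big)z_i(t_k)^2\\
&\le|E_0|+\sum_{k=1}^{T-1}|E_k\setminus E_{k-1}|\ \le\ M+TB. \qquad\square
\end{aligned}
$$

We can now state and prove the synchronization theorem.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

$$
\Big(\frac{\log n}{n}\Big)^{1/5}\ll r_n\le1,\qquad
v_n\tau_n\le 2^{-57}\min\Big\{r_n^4,\ r_n^8\sqrt{\frac n{\log n}}\Big\}. \tag{8}
$$

*Then, for large $n$, the system (2) synchronizes with probability at least $1-n^{-2}$. In particular, it synchronizes almost surely for large $n$.*

**Proof.** We work on the event of Lemma 1. Take $T=\lceil2^{24}r^{-3}\rceil\le2^{25}r^{-3}$. Both $M/T$ and $B$ are at most $2^{-19}n^2r^5$, while $16m/s^2\le2^{16}/(n^2r^5)$. Hence

$$
\frac{16m}{s^2}\Big(\frac MT+B\Big)\le\frac14. \tag{9}
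$$

Put $h_k=\delta(v(t_k))+v_n\delta(\theta(t_k))$. By (4), $h_k$ is nonincreasing and all speeds stay in $[0,v_n]$. For $t\in[t_k,t_{k+1}]$ we therefore have

$$
\|\dot X_i(t)-\dot X_j(t)\|\le|v_i(t)-v_j(t)|+v_n|\theta_i(t)-\theta_j(t)|\le h_k. \tag{10}
$$

We show by induction on $k$ that

$$
|\Delta_{ij}(t_k)-\Delta_{ij}(0)|\le\rho\qquad\text{for all } i,j\in V. \tag{11}
$$

This is trivial for $k=0$. Suppose that it holds for all $k<K$, where $K\ge1$. Since $\rho<r/4$, (5) shows that $E_0,\dots,E_{K-1}$ contain the grid. All their edges satisfy $\Delta_{ij}(0)\le2r$, so each of these sets has at most $M$ elements. Any two of them differ only within $\mathcal R$, which has at most $B$ elements. By Lemma 3 and (9), $h_k$ is at least halved in every $T$ steps up to time $t_K$. Thus

$$
h_k\le2^{-\lfloor(k-1)/T\rfloor}h_1\qquad(1\le k\le K), \tag{12}
$$

and so $\sum_{k=1}^{K-1}h_k\le2Th_1$.

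On $[0,t_1]$, relative speeds are at most $2v_n$. After $t_1$ we use (10) and Lemma 1(c). This gives

$$
\begin{aligned}
|\Delta_{ij}(t_K)-\Delta_{ij}(0)|
&\le2v_n\tau_n+2T\tau_nh_1\\
&\le v_n\tau_n\Big(2+120\cdot2^{26}\,r^{-4}\sqrt{\log n/n}\Big)\\
&\le2^{33}v_n\tau_n\max\Big\{1,\ r^{-4}\sqrt{\log n/n}\Big\}\ \le\ \rho,
\end{aligned}
$$

where the last inequality is (8). The induction is complete.

Consequently (12) holds for every $k\ge1$, and $h_k\to0$. For both $z=\theta$ and $z=v$, the nested intervals in (4) shrink to a point, which is the common limit of all the $z_i(t)$. The almost sure statement follows from Remark 1. $\square$

The theorem of Liu et al. (2017) is a special case.

**Corollary 1.** *Let Assumption 1 hold. If $(\log n/n)^{1/6}\ll r_n\ll1$ and $v_n\tau_n=O(r_n^5)$, then the system (2) synchronizes almost surely for large $n$. In particular, this is so under (1).*

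**Proof.** The condition on the radius in (8) holds, and

$$
\frac1{r_n^5}\min\Big\{r_n^4,\ r_n^8\sqrt{\frac n{\log n}}\Big\}=\min\Big\{\frac1{r_n},\ \sqrt{\frac{nr_n^6}{\log n}}\Big\}\longrightarrow\infty.
$$

So the second condition in (8) holds for large $n$. $\square$

**Remark 2.** A single chain of cells gives a halving time of order $r_n^{-3}$. This is a weaker rate than the factor of about $1-r_n^2/288$ per step that appears inside the proof of Liu et al. (2017). It suffices because, under (1), the first averaging step already gives $h_1=o(v_nr_n^2)$. The total relative displacement is then $o(v_n\tau_n/r_n)$, while the argument tolerates a displacement of order $r_n^4$.

**Remark 3.** For a fixed radius $r\in(0,1]$ and a fixed maximum initial speed $v$, Theorem 1 allows any dwell time $\tau\le2^{-57}r^4/v$, independent of $n$. The corresponding corollary of Liu et al. (2017) requires $\tau_n=O(1/\log n)$. Our constants were chosen to be easy to check and are not intended as design values.

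## 3 Concluding Remarks

We have reproved the leaderless synchronization theorem of Liu et al. (2017), for independent uniform initial states, under a weaker condition on the speed and dwell time. The proof compares the energy removed by averaging with the energy supplied by new edges, and uses no eigenvalues. The leader–follower results of that paper rest on a different contraction argument and are not treated here. We do not claim that the exponents in (8) are optimal, and it would be interesting to determine the largest admissible order of $v_n\tau_n$.

## Appendix A. Proof of Lemma 1

We use two standard inequalities.

*Chernoff bounds* (see Janson, Łuczak, & Ruciński, 2000, Theorem 2.1). Let $Z$ be binomial and let $\mu>0$. If $\mathbb EZ\ge\mu$, then $\mathbb P(Z\le\mu/2)\le e^{-\mu/8}$. If $\mathbb EZ\le\mu$, then $\mathbb P(Z\ge2\mu)\le e^{-\mu/3}$.

*Hoeffding's inequality* (Hoeffding, 1963). Consider the mean of $d$ independent variables with values in an interval of length $\ell$. It differs from its expectation by more than $\ell\varepsilon$ with probability at most $2e^{-2d\varepsilon^2}$.

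Take $n$ so large that $nr^2\ge16$. There are then at most $n$ cells.

(a) The size of a cell is binomial with mean $n/m^2\ge2s$. It is smaller than $s$ with probability at most $e^{-s/4}$.

(b) Fix $i$ and condition on $X_i(0)$. The disc of radius $2r$ about $X_i(0)$ has area $4\pi r^2\le15r^2$. The annulus with radii $r\pm\rho$ has area $4\pi r\rho\le16r\rho$. The numbers of other robots in these two regions are binomial. Except with probability $e^{-5nr^2}+e^{-16nr\rho/3}$, they are at most $30nr^2$ and $32nr\rho$, respectively. Robot $i$ itself adds $1\le2nr^2$ to the first count and nothing to the second. Summing over $i$ gives (b).

By the union bound, (a) or (b) fails with probability at most $3n\exp(-2^{-22}nr^5)$.

(c) Condition on initial positions for which (a) holds. By (5), $d_i(0)\ge s$ for all $i$. Each $\theta_i(t_1)$ is therefore a mean of at least $s$ independent variables uniform on $[-\pi,\pi)$, and each $v_i(t_1)$ is such a mean for $[0,v_n]$. Put $\varepsilon=8\sqrt{\log n/(nr^2)}$, so that $2s\varepsilon^2=4\log n$. By Hoeffding's inequality and the union bound, with conditional probability at least $1-4n^{-3}$,

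$$
|\theta_i(t_1)|\le2\pi\varepsilon\quad\text{and}\quad|v_i(t_1)-v_n/2|\le v_n\varepsilon\qquad\text{for all } i\in V.
$$

These bounds give $\delta(v(t_1))+v_n\delta(\theta(t_1))\le(2+4\pi)v_n\varepsilon\le15v_n\varepsilon$, which is (c).

The total probability of failure is at most $3n\exp(-2^{-22}nr^5)+4n^{-3}$. Since $nr^5/\log n\to\infty$, this is below $n^{-2}$ for large $n$. $\square$
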